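# ELLIPTIC DIFFERENCE SCHEMES SOLVABLE BY A SINGLE LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem can be solved by one linear program, with a cost vector depending only on the matrix, when that matrix is a Z-matrix or a suitable quotient of two Z-matrices. We ask what the quotients add for elliptic obstacle problems. In two or more dimensions, a stable finite stencil for a second order elliptic operator without lower order terms has such a cost vector on every finite grid only if its matrices are already Z-matrices. In the same dimensions, no stable symmetric local scheme of order three or more for the Laplacian has one on a sufficiently large quasi-uniform mesh. One dimension is different. Every Hessenberg P-matrix with nonpositive subdiagonal has such a cost vector, and stable nonsymmetric stencils of this kind exist with every order of consistency.

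---

A discretized obstacle problem asks for a vector $z$ with

(1) $\quad Mz+q\ge 0,\quad z\ge 0,\quad z^T(Mz+q)=0,$

where $M$ represents the differential operator and $q$ contains the load, the obstacle and the boundary data. Say that $p$ *solves* $M$ if, for every $q$ that makes the constraints consistent, the linear program

(2) $\quad$ minimize $p^Tz$ subject to $Mz+q\ge 0,\ z\ge 0$

has a solution and all its solutions satisfy (1). Call $M$ *LP-solvable* if there is such a $p$. It matters that $p$ is independent of $q$, since any one solvable instance of (1) has a suitable cost vector [11]. Mangasarian [10, Theorem 1] proved that $p$ solves $M$ whenever

(3) $\quad MZ_1=Z_2,\quad r^TZ_1+s^TZ_2>0,\quad p=r+M^Ts,\quad (r,s)\ge 0,$

where $Z_1$ and $Z_2$ are Z-matrices, that is, have no positive off-diagonal entry.

Matrices satisfying (3) are now called hidden Z-matrices. Cottle and Pang [3] explained the result through least elements. Pang [14,15] and Morris and Lawrence [12] studied those hidden Z-matrices that are P-matrices, that is, have positive principal minors. Klaus [7] treated block versions, and Cryer and Dempster [5] carried the Z case over to Hilbert spaces.

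The applications that motivated [10] were free boundary problems, and there the Z property is restrictive. It limits the order of consistency to two (see [16] for a recent account), and it forces wide stencils for strongly anisotropic operators [13]. For the discrete maximum principle the first restriction can be avoided: Bramble and Hubbard [1], Lorenz [9], and Li and Zhang [8] established inverse-positivity of higher order schemes by means of *products* of Z-matrices. Do the *quotients* in (3) do the same for linear programming? We have not found this question in the literature.

The answer depends on the dimension $d$. For $d\ge2$, a stable finite elliptic stencil gains nothing from (3), or from any other choice of $p$ (Theorem 1). The order barrier persists on nonuniform meshes, for stable symmetric local schemes in particular (Theorem 2). Stencils of infinite support do give new examples, and we characterize the rapidly decaying elliptic ones (Theorem 3). For $d=1$, nonsymmetric stencils remove the order barrier altogether (Theorem 4).

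A *stencil* is a real function $m$ on $\mathbb Z^d$ with $m(x)=O(|x|^{-2d-6})$. Its matrix has entries $M_{xy}=m(x-y)$, and $M_\Omega$ denotes the principal submatrix on a finite set $\Omega$. Its symbol is $\hat m(\theta)=\sum_x m(x)e^{i\theta\cdot x}$. We call $m$ *elliptic* if, for some real symmetric positive definite $A$,

(4) $\quad \hat m(\theta)=\theta^TA\theta+O(|\theta|^3),\qquad \operatorname{Re}\hat m(\theta)>0\ \text{ for }\theta\notin 2\pi\mathbb Z^d.$

The first condition is consistency with $-\nabla\cdot A\nabla$, and the second is stability. Our principal result is the following.

**THEOREM 1:** Let $m$ be a nonzero stencil of finite support, and suppose that either

(a) $d\ge2$ and $m$ is elliptic, or

(b) $d\ge1$, $m(-x)=m(x)$, $\hat m\ge0$ and $\hat m(0)=0$.

Then $M_\Omega$ is LP-solvable for every finite $\Omega$ if and only if $m(x)\le0$ for all $x\ne0$. Moreover, if $m(x)>0$ for some $x\neq0$, there are a finite set $\Omega_0$ and an $\varepsilon>0$ with the following property: no P-matrix having a principal submatrix within $\varepsilon$ of $M_{\Omega_0}$, entry by entry, is LP-solvable.

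In both cases Parseval's formula gives $u^TM_\Omega u>0$ for $u\neq0$, so $M_\Omega$ is a P-matrix. For a P-matrix, (1) has exactly one solution for each $q$, and this solution depends continuously on the matrix and on $q$ [4].

The proof rests on three lemmas. Let $M$ be indexed by a set $X$, and let its finite principal submatrices be P-matrices. Write $\delta_x$ for the unit vector at $x$. For a finite set $\Lambda\subset X\setminus\{x\}$ there is exactly one $\gamma\ge0$, vanishing outside $\Lambda$, such that

(5) $\quad \eta=M(\delta_x-\gamma)$ satisfies $\eta\le0$ on $\Lambda$, and $\eta(y)=0$ whenever $\gamma(y)>0$.

Indeed, (5) is a problem of the form (1) with matrix $M_\Lambda$. Borrowing a term from finite potential theory [2], we call $\gamma$ the *balayage* of $x$ onto $\Lambda$. The vector $\delta_x-\gamma$ is a candidate for a column of $Z_1$. The first lemma is a form of the known necessary conditions for hidden Z-matrices [12,14,15].

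**LEMMA 1:** If $p$ solves a finite P-matrix $M$, then $p>0$, and $p_x>p^T\gamma$ for every balayage $\gamma$ of $x$. Hence, if $\gamma_x$ is a balayage of $x$ for each $x$ in a set $E$, the matrix $(\gamma_x(y))_{x,y\in E}$ has spectral radius less than one.

Proof: By (5) there is a $u\ge0$ that vanishes on the support of $\gamma$ and satisfies $u+\eta\ge0$. Put $q=u-M\gamma$. Then $\gamma$ is the unique solution of (1), and therefore the unique solution of (2). The point $\delta_x\ne\gamma$ is feasible, because $M\delta_x+q=u+\eta$. Thus $p_x>p^T\gamma$.

Taking $\Lambda$ empty gives $p_x>0$. The nonnegative matrix $(\gamma_x(y))$ therefore maps the positive vector $p_E$ to a strictly smaller vector, which proves the last assertion. □

When $X\subset\mathbb R^d$, let $\gamma_x^R$ be the balayage of $x$ onto the other points of $X$ within distance $R$ of $x$, and put
$$\Gamma(E,R)=(\gamma_x^R(y))_{x,y\in E}.$$

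We state the next lemma for general meshes, scaled to have width about one. A *scheme of order $k$ with constant $K$*, where $k$ is $1$ or $3$, consists of an infinite set $X\subset\mathbb R^d$ of nodes, weights $w_y$, and a matrix $M$ indexed by $X$, such that

(6) $\quad |x-y|\ge 1/K\ \ (x\ne y),\qquad 1/K\le w_y\le K,\qquad |M_{xy}|\le K(1+|x-y|)^{-2d-6},$

(7) $\quad \sum_yM_{xy}=0,\qquad \sum_xM_{xy}\phi(x)=-w_y\Delta\phi(y)\ $ for polynomials $\phi$ of degree at most $k+1$,

(8) $\quad (u(x)-u(y))^2\le K|x-y|^2\,u^TMu\ $ for all finitely supported $u$.

For symmetric or translation invariant $M$, (7) is the usual consistency of order at least $k$. Condition (8) expresses stability, and it makes all finite principal submatrices positive definite.

An elliptic stencil is a scheme of order one, with $w=1$, after the change of variables $x\mapsto A^{-1/2}x$. To verify (8), put $\psi(\theta)=\sum_j(2-2\cos\theta_j)$. By (4), $\operatorname{Re}\hat m\ge c\psi$ for some $c>0$. Hence $u^TMu$ is at least $c$ times the sum of the squared nearest neighbor differences of $u$.

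**LEMMA 2:** Let $d\ge2$. Consider a sequence of schemes of order $k$ with a common constant. In the $n$th scheme let $E_n$ be the set of nodes within distance $n$ of some node, and suppose that $\Gamma(E_n,n)$ has spectral radius at most one. Then there are $X$, $w$, $M$ satisfying (6) and (7), with $0\in X$, and a function $\gamma$ on $X$ such that

(9) $\quad \gamma\ge0,\qquad \gamma(0)=0,\qquad \sum_y\gamma(y)<\infty,\qquad M(\delta_0-\gamma)\le0\ \text{ on }X\setminus\{0\}.$

If all the schemes come from one stencil, $M$ is the matrix of that stencil.

Proof: Write $\gamma(S)$ for the sum of $\gamma$ over the nodes in $S$. The letter $C$ denotes constants independent of $n$ and of the scale $R$ used below.

We first bound an arbitrary balayage $\gamma$ of a node $x$. Let $v=\delta_x-\gamma$ and $Q=v^TMv$. By (5)–(8),
$$Q=(Mv)(x)=\sum_yM_{xy}\,(v(y)-v(x))\le C\sqrt Q .$$
Thus $Q$ is bounded. Since $v(x)-v(y)=1+\gamma(y)$ for $y\neq x$, (8) gives

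(10) $\quad \gamma(y)\le C|y-x|.$

This bound also holds for $d=1$.

Next we pass to a limit. The least row sum of a nonnegative matrix does not exceed its spectral radius, so some row of $\Gamma(E_n,n)$ has sum at most one. Translate the $n$th scheme so that this row belongs to the node $0$, and call the corresponding balayage $\gamma_n$. The ball defining $E_n$ contains $0$. It therefore contains the ball of radius $n/2$ centered at $n\omega_n/2$, for some unit vector $\omega_n$.

Partition $\mathbb R^d$ into cubes of diameter less than $1/K$. Each contains at most one node of each scheme. Along a subsequence, $\omega_n\to\omega$, and in each cube either there is eventually no node or the node converges. By (6) and (10) we may assume that the weights, the matrix entries and the values of $\gamma_n$ converge too.

By dominated convergence the limit satisfies (6), (7), (10) with $x=0$, and all of (9) except possibly summability. Any bounded sequence of nodes converging to a point of
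$$H=\{y:\omega\cdot y>0\}$$
eventually lies in $E_n$. Hence $\gamma(H)\le1$.

It remains to deduce summability from this bound on one half-space. Suppose that

(11) $\quad \gamma(\{|y|\le R\})\le CR^\alpha\quad(R\ge1)$

for some $\alpha$ with $0<\alpha<d+2$. By (10) this holds for $\alpha=d+3/2$. Let $\phi\ge0$ be a $C^3$ function with compact support not containing $0$. Taylor's formula at $y$, with (6) and (7), gives
$$\sum_xM_{xy}\phi(x/R)=-R^{-2}w_y(\Delta\phi)(y/R)+O\big(R^{-3}(1+|y|/R)^{-d-2}\big).$$
For the remainder we used $|D^3\phi(u)|\le C(1+|u|)^{-d-2}$, together with
$$1+|y|/R\le(1+|y'|/R)(1+|x-y|)$$
for $y'$ on the segment from $y$ to $x$. Multiply the expansion by $(\delta_0-\gamma)(y)$ and sum over $y$. The left side becomes nonpositive. Summing the remainder over dyadic shells by means of (11), we obtain

(12) $\quad \sum_yw_y\gamma(y)(\Delta\phi)(y/R)\le CR^{\alpha-1}.$

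We now use a barrier of the kind familiar from Hopf's maximum principle. Let $a$ lie in the shell $S=\{1\le|u|\le2\}$, let $\rho=|u-a|$ and $j=4d+2$, and take $\phi(u)=(9/16-\rho^2)_+^j$. Then
$$\Delta\phi=2j\,(9/16-\rho^2)_+^{j-2}\,\big[\,2(j-1)\rho^2-d(9/16-\rho^2)\,\big].$$
This function is bounded, is nonnegative for $\rho\ge1/4$, and has a positive minimum on $1/4\le\rho\le1/2$. Writing $B(a,\rho)$ for a closed ball, we get from (12)
$$\gamma(B(Ra,R/2))\le C\gamma(B(Ra,R/4))+CR^{\alpha-1}.$$

Since $d\ge2$, the shell $S$ is connected. Cover it by finitely many balls of radius $1/4$ with centers in $S$, and join each center to $\omega$ by steps of length at most $1/4$ within $S$. Applying the last inequality along these chains gives
$$\gamma(RS)\le C\gamma(B(R\omega,R/4))+CR^{\alpha-1}.$$
For $R=1,2,4,\dots$ the balls $B(R\omega,R/4)$ are disjoint subsets of $H$. Therefore
$$\gamma(\{|y|\le2^J\})\le C+C\sum_{i=0}^{J-1}2^{i(\alpha-1)} .$$
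If $\alpha>1$, this is (11) with $\alpha-1$ in place of $\alpha$. After $d+1$ such steps we reach $\alpha=1/2$, and the right side is then bounded in $J$. □

The third lemma shows that a summable correction cannot remove a positive entry from a finite stencil. Its continuation argument is a variant of Pringsheim's theorem on series with nonnegative coefficients.

**LEMMA 3:** Let $m$ be a nonzero stencil of finite support with $\sum m(x)=0$ and $\sum x\,m(x)=0$, and let $A=-\frac12\sum xx^Tm(x)$ be positive semidefinite. If $\gamma$ satisfies (9), then $\gamma=0$.

Proof: Put $v=\delta_0-\gamma$ and $\eta=m*v$. The trigonometric polynomial $\hat m$ is nonzero on a dense set, and $\hat v$ is continuous and not identically zero. Hence $\eta\ne0$. Since $\sum\eta=0$, there is an $x^0\ne0$ with $\eta(x^0)<0$.

Fix $\omega\in\mathbb Z^d$ with $\omega\cdot x^0\ne0$, and write $\bar f(j)=\sum_{\omega\cdot x=j}f(x)$. The two moment conditions give $\bar m=(-1,2,-1)*\beta$, where $\beta$ has finite support and $\sum\beta=\omega^TA\omega$. The summable sequence $\sigma=\beta*\bar v$ satisfies
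$$2\sigma(j)-\sigma(j-1)-\sigma(j+1)=\bar\eta(j)\le0\qquad(j\ne0),$$
with strict inequality at $j=\omega\cdot x^0$. Thus $\sigma$ is convex on each half-line and tends to zero at infinity. It follows that $\sigma\ge0$ and $\sigma\ne0$.

Let $b(t)=\sum\beta(j)e^{tj}$ and $G(t)=\sum\bar\gamma(j)e^{tj}$. The set $I$ of real $t$ with $G(t)<\infty$ is an interval containing $0$. On $I$,
$$b(t)\,(1-G(t))=\sum_j\sigma(j)e^{tj}>0.$$
Since $b$ is continuous and $b(0)\ge0$, we have $b>0$ and $G<1$ throughout $I$. By Fatou's lemma, $I$ is closed.

To see that $I$ is open, take $t\in I$ and put $\chi(j)=\exp(tj+\epsilon\min(|j|,T))$. Because $\beta$ has finite support, a sufficiently small $\epsilon>0$ gives
$$\tfrac12b(t)\chi(j)\le\sum_l\beta(l)\chi(j+l)\le2b(t)\chi(j)$$
for all $j$ and all $T>0$. Hence, all sums being absolutely convergent,
$$0\le\sum_j\sigma(j)\chi(j)\le2b(t)-\tfrac12b(t)\sum_j\bar\gamma(j)\chi(j).$$
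Letting $T\to\infty$ shows that $t\pm\epsilon\in I$.

Thus $I=\mathbb R$ and $G<1$ everywhere, which forces $\gamma$ to vanish off the hyperplane $\omega\cdot x=0$. The admissible vectors $\omega$ span $\mathbb R^d$, and $\gamma(0)=0$. So $\gamma=0$. □

Proof of Theorem 1: If $m(x)\le0$ for $x\ne0$, then (3) holds with $Z_1=I$, $Z_2=M_\Omega$, $r>0$ and $s=0$.

Now let $m(x)>0$ for some $x\ne0$. We claim that some $\Gamma(E,R)$, with $E$ finite, has spectral radius greater than one. Suppose not. In case (a), Lemma 2 gives a $\gamma$ satisfying (9).

In case (b), $\gamma_0^R$ is even by uniqueness, so $\Gamma(E,R)=(\gamma_0^R(y-x))$ is symmetric. As $E$ runs through growing cubes, its Rayleigh quotient at the vector of ones tends to $\sum_y\gamma_0^R(y)$. This sum is therefore at most one. A pointwise limit of $\gamma_0^R$ along a sequence $R\to\infty$ again satisfies (9).

In either case Lemma 3 gives $\gamma=0$. Then (9) says that $m\le0$ away from the origin, a contradiction. This proves the claim.

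Let $\Omega_0$ consist of the nodes within distance $R$ of $E$. The matrix $\Gamma(E,R)$ is a continuous function of $M_{\Omega_0}$, so its spectral radius stays above one under small changes of the entries. Lemma 1 now excludes every P-matrix containing such a principal submatrix. In particular, it excludes $M_\Omega$ for all finite $\Omega\supset\Omega_0$. □

**Remark 1:** Case (b) excludes, on large grids, the centered fourth order Laplacian, the centered nine-point scheme with a nonzero mixed derivative, and the thirteen-point plate operator. It also excludes bilinear elements for the Laplacian on uniform rectangles of aspect ratio greater than $\sqrt2$.

Motzkin and Wasow [13] showed that no fixed finite support in the plane carries consistent Z-stencils for all positive definite $A$. By case (a), the same is true of LP-solvable elliptic stencils.

**Remark 2:** The last assertion of Theorem 1 covers variable coefficients, lower order terms and arbitrary boundary conditions. Suppose that difference matrices $M^h$ are P-matrices and that, after scaling, their entries near some interior point converge as $h\to0$ to those of a stencil $m$ as in Theorem 1. If $m$ has a positive off-center entry, then $M^h$ is not LP-solvable for any sufficiently small $h$.

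For the same $m$, an implicit time step $I+\tau h^{-2}M_\Omega$ with $\Omega\supset\Omega_0$ can be LP-solvable only if $\tau\le h^2/\varepsilon$.

Our next result needs no translation invariance.

**THEOREM 2:** For every $d\ge2$ and $K$ there is an $R$ with the following property. For any scheme of order three with constant $K$, as defined by (6)–(8), $M_\Omega$ is not LP-solvable if the finite set $\Omega$ contains all nodes within distance $R$ of some node.

Proof: Otherwise there is a counterexample for each $R=2n$. Lemmas 1 and 2 then give $X$, $w$, $M$ and $\gamma$ satisfying (6), (7) and (9).

Put $v=\delta_0-\gamma$, and let $\nu=-Mv\ge0$ on $X\setminus\{0\}$. Fix a unit vector $\omega$ and write $s_x=\omega\cdot x$. Apply Taylor's formula and (7) to the function $1-\cos ts_x$. Since $v$ is summable, for order $k$ we obtain

(13) $\quad \sum_{x\ne0}\nu(x)(1-\cos ts_x)=t^2\sum_yw_yv(y)\cos ts_y+O(t^{k+2}).$

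Divide by $t^2$ and let $t\to0$. Fatou's lemma shows that $\sum\nu(x)s_x^2$ is finite, and dominated convergence then gives

(14) $\quad \tfrac12\sum_{x\ne0}\nu(x)s_x^2=\sum_yw_yv(y).$

Subtract (13), with $k=3$, from $t^2$ times (14):
$$\sum_{x\ne0}\nu(x)\big(\tfrac12t^2s_x^2-1+\cos ts_x\big)+t^2\sum_yw_y\gamma(y)(1-\cos ts_y)=O(t^5).$$
Every term on the left is nonnegative. A term with $\nu(x)s_x\ne0$ or $\gamma(y)s_y\ne0$ would have exact order $t^4$. As $\omega$ is arbitrary, $\nu=0$ and $\gamma=0$. Thus $M_{x0}=0$ for all $x\ne0$, contrary to (7) with $\phi(x)=|x|^2$. □

**Remark 3:** The standard second order Laplacian is a Z-matrix, so the order in Theorem 2 cannot be lowered.

The theorem applies to tensor product finite elements of any fixed degree $l\ge4$ with Gauss–Lobatto nodes, on rectangular meshes whose side lengths lie between fixed bounds. Quartic polynomials belong to the element space, so for the basis function $\varphi_y$,
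$$\int\nabla\phi\cdot\nabla\varphi_y=-\int\varphi_y\Delta\phi=-w_y\Delta\phi(y).$$
Here $w_y>0$ is the quadrature weight, and the quadrature is exact because $l+2\le2l-1$. This is (7). Condition (8) follows from the equivalence of norms on each cell, applied along a chain of cells.

Theorem 1 fails for stencils of infinite support. For these the lemmas lead to an exact criterion, a translation invariant form of (3).

**THEOREM 3:** Let $d\ge2$ and let $m$ be an elliptic stencil, so that in particular $m(x)=O(|x|^{-2d-6})$. Then $M_\Omega$ is LP-solvable for every finite $\Omega$ if and only if there is a $\gamma$ satisfying (9) with $\sum\gamma<1$. In that case the vector $e$ of ones solves every $M_\Omega$.

Proof: If all $M_\Omega$ are LP-solvable, Lemmas 1 and 2 give a $\gamma$ satisfying (9). Put $v=\delta_0-\gamma$ and $\eta=m*v$. Since $\hat m$ vanishes only on $2\pi\mathbb Z^d$, we have $\eta\ne0$. Since $\sum\eta=0$, the function $\nu$ of the last proof is nonzero. Identity (14) holds already for $k=1$, and for a suitable $\omega$ it gives $1-\sum\gamma>0$.

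For the converse we use [10, Lemma 1]: a solution of (2) satisfies (1) if an optimal dual vector $y$ has $y+(p-M^Ty)>0$. With $p=e$ the objective is bounded below, so (2) and its dual have solutions whenever (2) is feasible.

Let $y\ge0$ with $M_\Omega^Ty\le e$ be dual optimal. Extend $y$ by zero and put $g=M^Ty$ on $\mathbb Z^d$. Suppose that $y(x)=0$ and $g(x)=1$ for some $x\in\Omega$. As $g$ tends to zero at infinity, it has a maximum $g^*\ge1$. This maximum is attained at a point $x^*$ with $y(x^*)=0$. Indeed, we may take $x^*=x$ if $g^*=1$, and otherwise every maximizer lies outside $\Omega$. Then
$$0<\big(1-\textstyle\sum\gamma\big)g^*\le\sum_uv(u-x^*)g(u)=\sum_uy(u)\,\eta(u-x^*)\le0,$$
a contradiction. □

**Remark 4:** For $\lambda>0$ the symbol $\hat m=\psi/(1+\lambda\psi)^2$ meets this criterion. Take $1-\hat\gamma=(1+\lambda\psi)/(1+2d\lambda)$. Then $\hat\eta$ is a positive multiple of $1-(1+\lambda\psi)^{-1}$, and $(1+\lambda\psi)^{-1}$ has nonnegative Fourier coefficients.

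For large $\lambda$ this is not a Z-stencil. An even Z-stencil with zero sum has $\hat m\le2m(0)$, whereas here $\max\lambda\hat m=1/4$ and $\lambda m(0)\to0$ as $\lambda\to\infty$. By Theorem 2, no example meeting the criterion has order greater than two.

The hypothesis $d\ge2$ entered only through the connectedness of a shell. On a line a balayage can stay on one side of its node, and we conclude by exploiting this. Gärtner and Sprecher [6] gave a polynomial algorithm for (1) with a Hessenberg P-matrix. Under one further sign condition a single linear program suffices.

**THEOREM 4:** (a) Let $M$ be a P-matrix with $M_{ij}=0$ for $i>j+1$ and $M_{j+1,j}\le0$ for all $j$. The entries above the diagonal may have any signs. Then $M$ satisfies (3), and $p=(t,t^2,\dots,t^n)$ solves $M$ for all sufficiently large $t$.

(b) For every $k\ge1$ there is a stencil $m$ of finite support on $\mathbb Z$ with
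$$\hat m(\theta)=\theta^2+O(|\theta|^{k+2}),\qquad \operatorname{Re}\hat m(\theta)\ge1-\cos\theta,$$
and a number $t$, such that $p_x=t^x$ solves $M_\Omega$ for every finite $\Omega\subset\mathbb Z$.

Proof: (a) Let $\gamma_j$ be the balayage of $j$ onto $\{1,\dots,j-1\}$. Let $Z_1$ have the columns $\delta_j-\gamma_j$, and put $Z_2=MZ_1$. Clearly $Z_1$ is a Z-matrix. For $i<j$, (5) gives $(Z_2)_{ij}\le0$. For $i>j$, row $i$ of $M$ vanishes on the support of $\gamma_j$, so $(Z_2)_{ij}=M_{ij}\le0$. Thus (3) holds with $s=0$ and $r=p>0$, provided that

(15) $\quad p_j>\sum_{i<j}\gamma_j(i)p_i\quad$ for all $j$.

This is true for $p_j=t^j$ when $t$ is large.

(b) Put $\zeta=e^{-i\theta}$. The function
$$F(\zeta)=\frac{\theta^2}{2-2\cos\theta}=\frac{\zeta\log^2\zeta}{(1-\zeta)^2}$$
is analytic near $\zeta=1$, has real Taylor coefficients there, and satisfies $F(1)=1$. Let $T$ be the Taylor polynomial of $F-1$ at $1$ through degree $k-1$. Define
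$$\pi_N(\zeta)=1-\Big(1-\big(\tfrac{1+\zeta}2\big)^N\Big)^k,\qquad b=1+T\pi_N .$$
Since $\pi_N=1+O((1-\zeta)^k)$, we have $b=F+O((1-\zeta)^k)$.

On the closed unit disc $|\pi_N|\le2^k+1$, and $\pi_N\to0$ uniformly outside any neighborhood of $1$. Because $T(1)=0$, we can fix $N$ so that $|b-1|\le1/2$ on the whole disc. Set
$$\hat m(\theta)=(2-\zeta-\zeta^{-1})\,b(\zeta).$$
This symbol has the two stated properties. Its lowest power of $\zeta$ is $\zeta^{-1}$, with coefficient $-b(0)<0$. Hence $m(1)<0$ and $m(x)=0$ for $x\ge2$, so every $M_\Omega$ satisfies the hypotheses of (a).

The stencil is elliptic, so (10) holds with a constant independent of $\Omega$. Condition (15) therefore holds for $p_x=t^x$ as soon as $C\sum_{l\ge1}lt^{-l}<1$. □

**Remark 5:** For $k=3$ one may take $b=1-(1-\zeta)^2/12$. This gives the classical off-center formula
$$(Mu)_x=\tfrac1{12}\,(-11u_{x-1}+20u_x-6u_{x+1}-4u_{x+2}+u_{x+3}).$$
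It is LP-solvable on every interval. By Theorem 1(a), the sum of two copies of it in the two coordinate directions is not LP-solvable on large squares.

Part (a) also covers the centered convection–diffusion stencil $(-1-\beta,\,2,\,-1+\beta)$ for every $\beta\ge0$, although this is a Z-stencil only for $\beta\le1$.

Throughout, order means order of consistency on smooth functions. We make no claim about the rate of convergence near a free boundary.
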